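# A short proof of a convergence theorem for regularized multivalued nonconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the final convergence theorem of [Some remarks on regularized multivalued nonconvex equilibrium problems. Miskolc Math. Notes 18, 573–593 (2017)], which assumes partially mixed relaxed and strong monotonicity. Two substitutions show that, under its hypotheses, any sequences generated by the algorithm are constant and form a solution. This proves the theorem in every real Hilbert space, without continuity assumptions, and for twice the range of step sizes. The companion theorem for pseudomonotone bifunctions follows from one substitution for the recursion used in its published proof. For the recursion as printed, that theorem is false.

*2010 Mathematics Subject Classification:* 47H05; 47J20; 47J25; 49J40; 65K15

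*Keywords:* regularized multivalued nonconvex equilibrium problems, auxiliary principle technique, prox-regularity, constant iterates, convergence analysis

## 1. INTRODUCTION

Equilibrium problems provide a common formulation for optimization, variational inequalities and Nash equilibria [3]. Their classical theory assumes a convex constraint set. The uniformly prox-regular sets of [5, 10] form a larger class, in which the failure of convexity is controlled by a quadratic term.

Noor [9] added such a term to a multivalued equilibrium problem and derived iterative methods by the auxiliary principle technique [6]. Ansari, Balooee and Petruşel [2] found errors in his analysis and proposed modified methods with two convergence theorems. Theorem 3 of [2] assumes pseudomonotonicity. The final result, Theorem 5, assumes partially mixed relaxed and strong monotonicity. Hypotheses of both kinds are also used for mixed equilibrium problems in [1].

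The arguments of [2] follow the pattern familiar from the proximal point method [7, 11]. They show that the distance to a solution does not increase, sum the squared increments, extract a convergent subsequence, identify its limit, and return to the whole sequence. They also infer that the selections $\xi_n\in T(u_n)$ form a Cauchy sequence because $\|\xi_{n+1}-\xi_n\|\to0$; see [2, (3.30), (3.33)]. That inference is not valid.

The purpose of this note is to prove [2, Theorem 5] at full strength without any of these steps. We compare an iterate with its successor and find that the two coincide. Thus the theorem is true, but its hypotheses allow the algorithm to run only when it starts at a solution. We know of no earlier record of this observation.

The same idea proves [2, Theorem 3] for the recursion to which its published proof applies. This differs by one index from the printed recursion, for which we give a counterexample. We finish with the implicit recursion suggested by the auxiliary problem in [2]. Under the hypotheses of [2, Theorem 3], its iterates converge but its selections need not.

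## 2. NOTATIONS AND PRELIMINARIES

Let $H$ be a real Hilbert space and $C(H)$ the family of its nonempty compact subsets. We write $d(x,A)=\inf_{a\in A}\|x-a\|$ and denote the Hausdorff metric on $C(H)$ by
$$M(A,B)=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}.$$

Throughout, $K\subseteq H$ is nonempty, $\gamma\ge0$ is a constant, and
$$g:K\to K,\qquad T:K\to C(H),\qquad F:H\times H\to\mathbb R$$
are given. The operator $T$ is *$M$-Lipschitz continuous* if, for some $\delta>0$, we have $M(T(x),T(y))\le\delta\|x-y\|$ for all $x,y\in K$.

In [2], the set $K$ is closed and *uniformly $r$-prox-regular*, and $\gamma=\frac1{2r}$. Prox-regularity means that $\langle\zeta,y-x\rangle\le\frac1{2r}\|y-x\|^2$ whenever $x,y\in K$ and $\zeta$ is a unit proximal normal to $K$ at $x$. Our proofs do not use it, but all our examples satisfy it. Indeed, closed convex sets have this property for every $r$. Subsets of $\mathbb Z\subset\mathbb R$ have it for $r=\frac12$, because $|m|\le m^2$ for integers $m$.

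**Definition 1** ([2, Definition 8(e)]). Let $\alpha>0$ and $\beta\ge0$. The bifunction $F$ is *partially $(\alpha,\beta)$-mixed relaxed and strongly $g$-monotone with respect to $T$ of type (I)* if
$$F(\xi,g(y))+F(\eta,g(z))\le\alpha\|z-x\|^2-\beta\|g(z)-g(y)\|^2\tag{2.1}$$
for all $x,y,z\in K$, $\xi\in T(x)$ and $\eta\in T(y)$. We admit $\beta=0$ in order to include $\gamma=0$ below.

**Definition 2** ([2, Definition 7]). The bifunction $F$ is *$g$-pseudomonotone with respect to $T$ with constant $\gamma$* if
$$F(\xi,g(y))+\gamma\|g(y)-g(x)\|^2\ge0\ \Longrightarrow\ F(\eta,g(x))+\gamma\|g(y)-g(x)\|^2\le0\tag{2.2}$$
for all $x,y\in K$, $\xi\in T(x)$ and $\eta\in T(y)$.

## 3. REGULARIZED MULTIVALUED NONCONVEX EQUILIBRIUM PROBLEMS

The problem RMNEP of [2, (3.19)] asks for $u\in K$ and $\xi\in T(u)$ with
$$F(\xi,g(v))+\gamma\|g(v)-g(u)\|^2\ge0,\qquad\forall v\in K.\tag{3.1}$$
The following method is proposed for it.

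**Algorithm 1** ([2, Algorithm 4]). Fix $\rho>0$, $u_0\in K$ and $\xi_0\in T(u_0)$. For $n=0,1,2,\dots$, choose $u_{n+1}\in K$ and $\xi_{n+1}\in T(u_{n+1})$ such that
$$\rho F(\xi_n,g(v))+\langle u_{n+1}-u_n,v-u_{n+1}\rangle+\rho\gamma\|g(v)-g(u_{n+1})\|^2\ge0,\quad\forall v\in K,\tag{3.2}$$
$$\|\xi_{n+1}-\xi_n\|\le M(T(u_{n+1}),T(u_n)).\tag{3.3}$$

The selection rule (3.3) goes back to Nadler [8]. As in [2], the convergence statements concern given sequences that satisfy the recursion.

Theorem 5 of [2] assumes (2.1) with $\beta=2\gamma$, as used in [2, (3.52)], and $0<\rho<\frac1{2\alpha}$. It further assumes that $H$ is finite dimensional, $g$ is continuous and surjective, $F$ is continuous in its first argument, $T$ is $M$-Lipschitz continuous, and (3.1) has a solution. It concludes that $(u_n,\xi_n)$ converges strongly to a solution of (3.1). It is therefore contained in the next statement.

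**Theorem 1.** *Let $F$ satisfy (2.1) with $\beta=2\gamma$, and let $0<\rho<\frac1\alpha$. If $\{u_n\}$ and $\{\xi_n\}$ are generated by Algorithm 1, then $(u_n,\xi_n)=(u_0,\xi_0)$ for all $n$, and this pair solves RMNEP (3.1). In particular, $(u_n,\xi_n)$ converges strongly to a solution.*

*Proof.* Fix $n$, and put $a=\|u_{n+1}-u_n\|^2$ and $b=\|g(u_{n+1})-g(u_n)\|^2$. Add the cases $v=u_n$ and $v=u_{n+1}$ of (3.2), and then apply (2.1) with $x=y=u_n$, $z=u_{n+1}$ and $\xi=\eta=\xi_n$. This gives
$$a-\rho\gamma b\ \le\ \rho\big[F(\xi_n,g(u_n))+F(\xi_n,g(u_{n+1}))\big]\ \le\ \rho\alpha a-2\rho\gamma b.$$
Hence $(1-\rho\alpha)a\le-\rho\gamma b\le0$, so $u_{n+1}=u_n$. Now (3.3) gives $\xi_{n+1}=\xi_n$, and (3.2) divided by $\rho$ is (3.1) for the pair $(u_n,\xi_n)$. ∎

This completes the proof of [2, Theorem 5]. The following example shows that its hypotheses can be satisfied, and that they do not make the algorithm executable from every starting point.

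**Example 1.** Take $H=\mathbb R$, $K=\{0,1\}$, $\gamma=1$, $g(u)=u$, $T(u)=\{u\}$ and $F(x,y)=(y-x)-(y-x)^2$. For $x,y,z\in K$,
$$F(x,y)+F(y,z)+2(z-y)^2=(z-x)(1+x+z-2y)\le2(z-x)^2,$$
since either $z=x$, or $x+z=|z-x|=1$. Thus (2.1) holds with $\alpha=\beta=2$. Problem (3.1) reads $v-u\ge0$ for all $v\in K$, so its only solution is $(0,0)$. The constant sequences $u_n=\xi_n=0$ satisfy Algorithm 1. If $u_0=1$, then (3.2) fails at $v=0$ for both choices of $u_1$.

We turn to [2, Theorem 3]. It has the hypotheses and conclusion of [2, Theorem 5], except that (2.2) replaces (2.1) and $\rho>0$ is arbitrary. It is stated for [2, Algorithm 2], which as printed is again (3.2)–(3.3). Its proof, however, uses the recursion
$$\rho F(\xi_n,g(v))+\langle u_{n+1}-u_n,v-u_{n+1}\rangle+\rho\gamma\|g(v)-g(u_n)\|^2\ge0,\quad\forall v\in K,\tag{3.4}$$
with $g(u_n)$ in the last term; see [2, (3.27), (3.31)]. Part (a) below proves the full conclusion for this recursion. Part (b) gives a sufficient condition for the printed one.

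**Theorem 2.** *Let $F$ satisfy (2.2), let $\rho>0$, and let $u_n\in K$ and $\xi_n\in T(u_n)$ satisfy (3.3) for all $n$. Suppose that either*

*(a) (3.4) holds for all $n$; or*

*(b) (3.2) holds for all $n$, and $g$ is $L$-Lipschitz with $\rho\gamma L^2<1$.*

*Then $(u_n,\xi_n)=(u_0,\xi_0)$ for all $n$, and this pair solves RMNEP (3.1).*

*Proof.* Condition (2.2) with $x=y=u_n$ and $\xi=\eta=\xi_n$ rules out $F(\xi_n,g(u_n))>0$. Setting $v=u_n$ in the recursion therefore gives $\|u_{n+1}-u_n\|^2\le0$ in case (a), and
$$\|u_{n+1}-u_n\|^2\le\rho\gamma L^2\|u_{n+1}-u_n\|^2$$
in case (b). In both cases $u_{n+1}=u_n$. Then (3.3) gives $\xi_{n+1}=\xi_n$, and the recursion reduces to (3.1). ∎

The next example shows that [2, Theorem 3] is false for the printed recursion. It also shows that part (b) fails when $\rho\gamma L^2=1$.

**Example 2.** Take $H=\mathbb R$, $K=\mathbb Z$, $\gamma=\rho=1$, $g(u)=u$, $T(u)=\{u\}$ and
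$$F(x,y)=x(y-x)-(y-x)^2=(y-x)(2x-y).$$
Condition (2.2) holds because $x(y-x)+y(x-y)=-(x-y)^2\le0$. The pair $(0,0)$ solves (3.1), and the remaining hypotheses of [2, Theorem 3] are evident. If $u_n=\xi_n=x$ and $u_{n+1}=2x$, the left side of (3.2) is
$$(v-x)(2x-v)+x(v-2x)+(v-2x)^2=0.$$
Hence the divergent sequences $u_n=\xi_n=2^n$ satisfy (3.2) and (3.3).

One further reading of [2, Algorithm 2] is natural. The auxiliary problem [2, (3.20)] suggests the implicit recursion
$$\rho F(\xi_{n+1},g(v))+\langle u_{n+1}-u_n,v-u_{n+1}\rangle+\rho\gamma\|g(v)-g(u_{n+1})\|^2\ge0,\quad\forall v\in K.\tag{3.5}$$
Here the iterates can move. For completeness we record what the classical argument of [7, 11], as adapted in [2], gives in this case. No novelty is claimed for this proof.

**Proposition 1.** *Let $H$ be finite dimensional, $K$ closed, $g$ continuous, and $T$ $M$-Lipschitz continuous with constant $\delta$. Let $F$ be continuous in its first argument and satisfy (2.2), and suppose that (3.1) has a solution. If $u_n\in K$ and $\xi_n\in T(u_n)$ satisfy (3.5) with $\rho>0$, then $\{u_n\}$ converges to some $\hat u\in K$ and $\{\xi_n\}$ is bounded. Moreover, $(\hat u,\hat\xi)$ solves (3.1) for every cluster point $\hat\xi$ of $\{\xi_n\}$.*

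*Proof.* For any solution $(u,\xi)$, condition (2.2) gives $F(\xi_{n+1},g(u))+\gamma\|g(u)-g(u_{n+1})\|^2\le0$. So (3.5) at $v=u$ yields $\langle u_{n+1}-u_n,u-u_{n+1}\rangle\ge0$, that is,
$$\|u_{n+1}-u\|^2+\|u_{n+1}-u_n\|^2\le\|u_n-u\|^2.\tag{3.6}$$
Thus $\{u_n\}$ is bounded and $u_{n+1}-u_n\to0$. For each $x\in K$ we have $d(\xi_n,T(x))\le\delta\|u_n-x\|$. Hence $\{\xi_n\}$ is bounded, and every cluster point $(\hat u,\hat\xi)$ of $\{(u_n,\xi_n)\}$ has $\hat u\in K$ and $\hat\xi\in T(\hat u)$. Passing to the limit in (3.5) shows that every such point is a solution. At least one exists, and (3.6) with $u=\hat u$ then gives $u_n\to\hat u$. ∎

Convergence of $\{\xi_n\}$ cannot be added to Proposition 1, even under (3.3). Our example uses a planar rotation field of variable speed. A field of this kind appears in a different proximal point counterexample in [4, Section 4.4].

**Example 3.** Regard $H=\mathbb C^2$ as a real Hilbert space, and identify $K=\mathbb C\times\{0\}$ with $\mathbb C$. Let $\gamma\ge0$ be arbitrary, $\rho=1$ and $g(z)=z$, and put
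$$T(z)=\{(z,s):|s-z|\le2\},\qquad F\big((z,s),(y,s')\big)=|z|\langle iz,y-z\rangle-\gamma|y-z|^2.$$
The set $T(z)$ is the translate of $T(0)$ by $(z,z)$, so $M(T(z),T(y))=\sqrt2\,|z-y|$. Since
$$\langle iz,y-z\rangle=\langle iz,y\rangle=-\langle iy,z-y\rangle,$$
the two expressions in (2.2) are either both zero or of opposite signs. Thus (2.2) holds. Also, $u=0$, $\xi=0$ solves (3.1).

Starting from $t_0=z_0=1$, define $t_{n+1}>0$ and $z_{n+1}$ by
$$t_{n+1}^2(1+t_{n+1}^2)=t_n^2,\qquad z_{n+1}=\frac{z_n}{1+it_{n+1}}.$$
Then $|z_n|=t_n$ and $z_{n+1}-z_n=-it_{n+1}z_{n+1}$. So $u_n=z_n$ satisfies (3.5) with equality, for any selections $\xi_n\in T(z_n)$.

The sequence $\{t_n\}$ decreases, and its defining relation forces the limit to be $0$. Since $\prod_{k=1}^n(1+t_k^2)=t_n^{-2}\to\infty$, the sums $\ell_n=\sum_{k=1}^nt_k^2$ tend to infinity, while their increments tend to zero. Hence $\{\sin\ell_n\}$ does not converge. Yet $\xi_n=(z_n,\sin\ell_n)$ belongs to $T(z_n)$, and
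$$\|\xi_{n+1}-\xi_n\|\le\sqrt2\,t_{n+1}^2=M(T(z_{n+1}),T(z_n)).$$
Thus the data satisfy all the hypotheses of [2, Theorem 3], the sequences satisfy (3.3) and (3.5), and $\{\xi_n\}$ diverges.
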